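# Random Features for Sparse Signals in Time Nearly Linear in the Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features replace a kernel by an inner product of short vectors. Chang, Sankaranarayanan and Vijaya Kumar showed that about $k/\epsilon^2$ features give error $\epsilon$ simultaneously for all pairs in a bounded set of $k$-sparse signals in $\mathbb R^d$. Their features take about $k^2/\epsilon^2$ operations per signal, and their feature map takes about $dk/\epsilon^2$ words of memory. For radial kernels, we obtain the same uniform guarantee with fewer features, and we reduce both costs to $k/\epsilon^2$ up to logarithmic factors. For the Gaussian kernel this nearly matches the cost of writing down any accurate feature vector. The main tool is a nonlinear hashing scheme that approximately preserves all distances between sparse signals and runs in time nearly linear in $k$.

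## 1. Introduction

Random features [19] make kernel methods scalable by providing a map $\Phi$ into $\mathbb R^M$ with $\langle\Phi(x),\Phi(y)\rangle\approx K(x,y)$. A *uniform* guarantee, in which one draw of $\Phi$ works for every pair of signals, remains valid when the inputs depend on $\Phi$. Chang et al. [7, Theorem 1] give such a guarantee on a compact set $\mathcal X$ of $k$-sparse signals, with error $\epsilon$, failure probability $q$, and

$$M=O\left(\frac{k}{\epsilon^2}\log\left(\frac{\sigma_p\,\mathrm{diam}(\mathcal X)}{q\epsilon}\cdot\frac dk\right)\right).\tag{1}$$

Here $\sigma_p^2$ is the second moment of the spectral measure of $K$.

Both the input and the output have length nearly linear in $k$, but passing from one to the other costs $kM$. Fast transforms avoid this product by processing all $d$ coordinates, including the zeros. To our knowledge, every earlier construction with this guarantee has running time at least of order $\min\{d,k^2\}$. We remove this barrier for radial kernels.

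**Contributions.**

- We construct features with a uniform guarantee and a smaller count than (1). They can be drawn, stored and evaluated at cost $\tilde O(k/\epsilon^2)$ (Theorem 1).
- We construct a nonlinear map with the same cost that preserves all distances between $k$-sparse signals, up to a factor $1\pm\epsilon$ and an inverse-polynomial additive term (Theorem 2).
- We extend the result to rotationally invariant kernels in high dimension, to radial kernels without spectral moments, and to the Laplacian kernel (Corollary 1).

| Method | Features | Time per signal | Storage of the map |
|---|---|---|---|
| Independent features [7, Thm. 1], [21] | $k/\epsilon^2$ | $k^2/\epsilon^2$ | $dk/\epsilon^2$ |
| Compressive features [7, Thm. 2], fixed radius | $k/\epsilon^4$ | $k^2/\epsilon^6$ | $dk/\epsilon^2+k^2/\epsilon^6$ |
| Hadamard features [9] | $d\rho^2/\epsilon^2$ | $d\rho^2/\epsilon^2$ | $d\rho^2/\epsilon^2$ |
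| Fastfood bound of [17] with a union bound | $k^2/\epsilon^2$ | $d+k^2/\epsilon^2$ | $d+k^2/\epsilon^2$ |
| **Theorem 1** | $k/\epsilon^2$ | $k/\epsilon^2$ | $k/\epsilon^2$ |

Table 1: Uniform approximation of the Gaussian kernel on $k$-sparse signals whose norm is at most $\rho\ge1$ bandwidths. Logarithmic factors are omitted.

## 2. Related work

**Notations.** Norms are Euclidean or operator norms unless marked otherwise. We write $\mathcal X(k,R)$ for the set of $k$-sparse $x\in\mathbb R^d$ with $\|x\|\le R$, and $\mathbb R^I$ for the vectors supported in $I\subseteq[d]$. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants, and $\tilde O$ also hides logarithms. Signals are given as lists of indices and values. Real arithmetic, comparisons, square roots, cosines and draws of scalar random variables have unit cost.

### 2.1. Random features and fast transforms

By Schoenberg's theorem [22], the continuous normalized radial kernels that are positive definite in every dimension are exactly

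$$K(x,y)=f(\|x-y\|),\qquad f(r)=\mathbb E\,e^{-S^2r^2/2},\tag{2}$$

where $S\ge0$ is a random scale. The Gaussian, Matérn and rational quadratic kernels have this form. For such kernels, $\sigma_p^2=d\,\mathbb ES^2$.

For independent frequencies, Sriperumbudur and Szabó [24] removed the factor $\log(1/\epsilon)$ from the bound of [19]. Schellekens and Jacques [21] gave entropy bounds, covering sparse signals, in which a directional moment replaces $\sigma_p$. These results leave the cost of each feature unchanged.

Fastfood [16] lowers that cost through Hadamard transforms. Cherapanamjeri and Nelson [9] proved a uniform guarantee for Hadamard features. Mahabadi, Silwal and Wagner [17] used the Brascamp–Lieb inequality to obtain nearly subgaussian tails for a fixed pair, in time $O((d+M)\log d)$. Our Lemma 1 combines their argument with the conditioning on large coordinates used in [9], and with flattening arguments in the style of [2, 15]. Polynomial sketches [1] do exploit sparse inputs, but they are designed for a fixed dataset and depend polynomially on its radius.

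### 2.2. Compressive sensing and sparse embeddings

A matrix with the restricted isometry property (RIP) preserves distances between sparse signals. An RIP matrix with $m$ rows needs column sparsity $\Omega(\min\{k,d/m\})$ [6, 18]. Hence, for large $d$, sparse linear sketches such as [14] cannot be both uniform and nearly linear in cost.

Silwal, Woodruff and Zhang [23] used a nonlinear operation inside hash buckets to embed finite sets of nonnegative sparse vectors. We start from the block hashing of [14] and thin its crowded buckets. Removing crowded parts to restore a spectral bound is familiar from sparse random graphs [11], and our passage from indicator vectors to operator norms follows [4]. The new ingredient is a thinning rule that is fast and Lipschitz in the signal.

## 3. Fast random features for sparse signals

Sparsity controls the number of features. Can it also control the work needed to compute them? The next theorem shows that it can.

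**Theorem 1.** *(Fast features for $k$-sparse data) Let $K$ be as in (2), with $\mathbb ES^2\le\sigma^2$. Let $1\le k\le d$, $R>0$ and $\epsilon,q\in(0,\frac12]$. Put $\rho=\max\{1,\sigma R\}$ and $L=\log\frac{8d\rho}{\epsilon q}$. There is a random map $\Phi:\mathcal X(k,R)\to\mathbb R^M$ with*

$$M\le\frac{C}{\epsilon^2}\left(k\log\frac{ed\rho}{k}+\log\frac1q\right)\tag{3}$$

*such that*

$$\mathbb P\left(\sup_{x,y\in\mathcal X(k,R)}|\langle\Phi(x),\Phi(y)\rangle-K(x,y)|>\epsilon\right)\le q.$$

*Drawing $\Phi$, storing it, and evaluating it at any one signal each cost at most $\epsilon^{-2}kL^C$.*

All proofs are in the appendix. A set of $k$-sparse signals of diameter $R$ is moved into $\mathcal X(2k,R)$ by subtracting one of its points, so the radius may be replaced by the diameter.

Compared with (1), the logarithm that multiplies $k$ loses the factors $\sqrt d$, $1/\epsilon$ and $1/q$. For independent frequencies, this count follows from standard empirical process tools. The advance is that it is attained at nearly linear cost.

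**Optimality.** A standard argument, also used in [17], shows that at most logarithmic factors can be saved. Take the Gaussian kernel with $S=1$, and suppose that $\epsilon<1/8$, $R^2\ge2\log(1/\epsilon)$ and $d\ge8k$. There are at least $N=(d/4k)^{k/2}$ subsets of $[d]$ of size $k$ with pairwise intersections below $k/2$ [12, Lemma 10.12]. Their indicators, scaled to norm $R$, have pairwise kernel values at most $\epsilon$. When $N\ge\epsilon^{-2}$, Alon's rank bound for perturbed identity matrices [3] forces

$$M=\Omega\left(\frac{k\log(d/k)}{\epsilon^2\log(1/\epsilon)}\right)$$

for every feature map with error $\epsilon$.

**Corollary 1.** *Theorem 1 extends as follows.*

*(a) It holds for every kernel (2), with no moment assumption, if $\sigma$ is chosen so that $\mathbb P(S>\sigma)\le\epsilon/2$.*

*(b) If $d\ge C/\epsilon$, it holds for every normalized, continuous, rotationally invariant stationary kernel on $\mathbb R^d$ with $\sigma_p<\infty$, taking $\sigma=\sigma_p/\sqrt d$.*

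*(c) It holds for the Laplacian kernel $e^{-\|x-y\|_1}$, taking $\sigma=1$ and replacing (3) by $M=O(\epsilon^{-2}kL^2)$.*

## 4. Nonlinear compressive random features

As in [7], we first compress the signal and then compute features. Can the compression preserve all distances without spending order $k$ operations on each nonzero entry? A nonlinear map can.

**Theorem 2.** *(Fast nonlinear restricted isometry) Let $1\le k\le d$, $R\ge1$, $\delta,\zeta,q\in(0,\frac12]$ and $\Lambda=\log\frac{8dR}{\delta\zeta q}$. There is a random map $h:\mathcal X(k,R)\to\mathbb R^m$, with $m=O(\delta^{-2}k\Lambda^{12})$, that has the following property with probability at least $1-q$. For every $I\subseteq[d]$ with $|I|\le2k$, there is a linear isometry $A_I:\mathbb R^I\to\mathbb R^m$ such that*

$$\|h(x)-h(y)-A_I(x-y)\|\le\delta\|x-y\|+\zeta\tag{4}$$

*for all $x,y\in\mathcal X(k,R)\cap\mathbb R^I$. In particular, all $x,y\in\mathcal X(k,R)$ satisfy*

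$$\big|\,\|h(x)-h(y)\|-\|x-y\|\,\big|\le\delta\|x-y\|+\zeta.\tag{5}$$

*Drawing, storing and evaluating $h$ each cost at most $\delta^{-2}k\Lambda^C$.*

The error in (5) is relative to $\|x-y\|$, even when $x$ and $y$ are much longer than their difference. This is why the radius enters Theorem 1 only logarithmically.

To define the features, pad $h(x)$ with zeros to a length $n$ that is a power of two. Let $H$ be the orthogonal $n\times n$ Walsh–Hadamard matrix, and set

$$W=\sqrt n\,HG\,H\Xi_1H\Xi_2.$$

The matrices $G,\Xi_1,\Xi_2$ are independent and diagonal. The diagonal of $G$ is standard Gaussian, and those of $\Xi_1,\Xi_2$ are independent uniform signs. For $i\le M$, independently draw $\pi_i$ uniformly from $[n]$, $b_i$ uniformly from $[0,2\pi]$, and a copy $S_i$ of $\min\{S,\sigma\epsilon^{-1/2}\}$. Then

$$\Phi(x)_i=\sqrt{2/M}\,\cos\big(S_i\,(Wh(x))_{\pi_i}+b_i\big).\tag{6}$$

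### 4.1. Storage and time

The proof takes $\delta=\epsilon/L^2$, $\zeta=\epsilon^2/L^9$ and $n=O(\epsilon^{-2}kL^{16})$. Beyond $h$, the map stores three diagonals and $M$ triples, which take $O(n+M)$ words. One evaluation consists of one call to $h$, three Hadamard transforms and $M$ cosines, and so adds $O(n\log n+M)$ operations to the cost of $h$. This gives the costs claimed in Theorem 1. Applying a linear classifier adds only $O(M)$ operations.

## 5. Conclusion and discussion

For radial kernels, a uniform guarantee on sparse signals needs only polylogarithmic work per feature. The logarithmic exponents are large and have not been optimized, and we make no claim about practical speed.

**Comparison to linear features.** The bound (1) covers all stationary kernels with a finite second moment, whereas our class is smaller. Some restriction is unavoidable. The $2^d$ kernels $\exp(-\sum_{j\in J}(x_j-y_j)^2)$, $J\subseteq[d]$, differ pairwise by a constant on $\mathcal X(1,1)$, so some of their feature maps need $\Omega(d)$ bits. Also, $h$ needs the sparse coefficients of the signal, so it cannot replace an optical measurement. We leave open whether a linear map can achieve Theorem 2.

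## A. Proofs

We use the inequalities of Hoeffding, Chernoff and McDiarmid, symmetrization and contraction, and concentration for Lipschitz functions of Gaussians and convex Lipschitz functions of signs [5]. We also need two published results.

**Theorem 3.** *(a) ([20]; [12, Lemma 12.36]) For a symmetric matrix $V$, let $\|V\|_{(r)}$ be the largest norm of an $r\times r$ principal submatrix. Let $a_1,\dots,a_n\in\mathbb R^n$ have entries bounded by $\alpha$ in absolute value, and let $\varepsilon_i$ be independent uniform signs. For $r\le n$,*

$$\mathbb E\Big\|\sum_i\varepsilon_ia_ia_i^\top\Big\|_{(r)}\le C\alpha\sqrt r\,\log^2(2n)\,\Big\|\sum_ia_ia_i^\top\Big\|_{(r)}^{1/2}.$$

*(b) (Gaussian Brascamp–Lieb inequality [8, Theorem 1]) Let $Y$ be a centered Gaussian vector whose coordinates have variance $\nu^2>0$ and whose covariance is at most $\vartheta\nu^2\,\mathrm{Id}$. For measurable $\psi_i\ge0$,*

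$$\mathbb E\prod_i\psi_i(Y_i)\le\prod_i\big(\mathbb E\,\psi_i(Y_i)^\vartheta\big)^{1/\vartheta}.$$

Differentiating (2) gives

$$|f'(r)|\le\mathbb ES,\qquad|rf'(r)|\le1.\tag{7}$$

For $z\in\mathbb R^n$, write $|z|_n=\|z\|/\sqrt n$.

**Lemma 1.** *Let $\mathcal T\subset\mathbb R^n$ be finite and nonempty, and put $\kappa=\lceil\log(|\mathcal T|/q)\rceil$ and $\ell=\log(n/q)$. Suppose $n\ge C\epsilon^{-2}\kappa\ell^6$. With probability at least $1-6q$, we have $\|W\|\le2\sqrt{n\ell}$, and every $t\in\mathcal T$ satisfies*

$$|Wt|_n\le3\|t\|,\qquad\Big|\frac1n\sum_{i=1}^n\mathbb E_S\cos\big(S(Wt)_i\big)-f(\|t\|)\Big|\le3\epsilon.$$

**Proof.** With probability at least $1-q$ we have $\|G\|\le2\sqrt\ell$, which gives the bound on $\|W\|$.

Let $V=H\Xi_1H$ and $\beta=\|V\|_{(2\kappa)}$. Theorem 3(a), applied to the columns of $H$, gives $\mathbb E\beta=O(\ell^2\sqrt{\kappa/n})$. As a function of the diagonal of $\Xi_1$, $\beta$ is convex. It is $\sqrt{2\kappa/n}$-Lipschitz, because $\sum_i(Hz)_i^4\le2\kappa/n$ for every $2\kappa$-sparse unit vector $z$. Thus $\beta=O(\ell^2\sqrt{\kappa/n})$ with probability at least $1-q$. Fix such a $\Xi_1$. Every $\kappa\times\kappa$ submatrix of $V$ then has norm at most $\beta$.

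*Flattening.* Write a nonzero element of $\mathcal T$ as $rt$ with $\|t\|=1$, and put $v=V\Xi_2t$. Split the coordinates into blocks $J_1,J_2,\dots$ of size $\kappa$, in decreasing order of $|t_j|$. For a $\kappa$-sparse unit vector $z$,

$$\langle z,v\rangle=\sum_j(\Xi_2)_{jj}\,t_j\,(Vz)_j.$$

The block $J_1$ contributes at most $\beta$. The other blocks form a sum of independent signs with variance at most $\beta^2\sum_{l\ge2}\|t_{J_l}\|_\infty^2\le\beta^2/\kappa$.

Apply Hoeffding's inequality on $\frac12$-nets of the unit spheres of all supports of size $\kappa$. These nets have at most $(5n)^\kappa$ points in total. Except with probability $e^{-\kappa}$, the restriction $v'$ of $v$ to its $\kappa$ entries of largest magnitude satisfies

$$\|v'\|\le\beta+2\beta\sqrt{2\log(5en)}\le\epsilon/(2\sqrt\ell).$$

Fix such a $\Xi_2$, and put $v''=v-v'$ and $\nu=\|v''\|$. Then $\|v''\|_\infty\le\epsilon/\sqrt\kappa$ and $1-\epsilon^2\le\nu^2\le1$. On the event $\|G\|\le2\sqrt\ell$, we also have $\|Gv'\|\le\epsilon$.

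*The norm.* The quantity $\|Gv''\|$ has mean at most $1$ and is $\epsilon/\sqrt\kappa$-Lipschitz in the diagonal of $G$. It exceeds $2$ with probability at most $e^{-\kappa}$. Otherwise $|Wt|_n=\|Gv\|\le3$.

*The kernel.* Write $Wt=a+Y$, where $a=\sqrt nHGv'$ and $Y=\sqrt nHGv''$ are independent. Theorem 3(b) applies to $Y$ with $\vartheta=2n\epsilon^2/\kappa$. Condition on $a$, and let $X_i=\mathbb E_S\cos(Sr(a_i+Y_i))\in[-1,1]$. By Theorem 3(b) and Hoeffding's lemma,

$$\mathbb E\exp\Big(\lambda\sum_i(X_i-\mathbb EX_i)\Big)\le e^{n\vartheta\lambda^2/2}\qquad(\lambda\in\mathbb R).$$

So, except with probability $2e^{-\kappa}$, the average of the $X_i$ is within $2\epsilon$ of its conditional mean

$$\mathbb E_S\Big[e^{-S^2r^2\nu^2/2}\cdot\frac1n\sum_i\cos(Sra_i)\Big].$$

Since $1-\cos u\le u^2/2$ and $|a|_n=\|Gv'\|\le\epsilon$, this mean is within $\epsilon^2/(e\nu^2)\le\epsilon^2$ of $f(r\nu)$. By (7), $|f(r\nu)-f(r)|\le\log(1/\nu)\le\epsilon^2$. The total error is at most $3\epsilon$, and the total failure probability is at most $2q+4|\mathcal T|e^{-\kappa}\le6q$. □

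**Proof of Theorem 1.** We use Theorem 2, which is proved independently below. It suffices to obtain error $O(\epsilon)$ with failure probability $O(q)$, and then rescale $\epsilon$ and $q$.

By scaling the data and enlarging the ball, assume $\sigma=1$ and $R=\rho$. Write $\mathcal X=\mathcal X(k,\rho)$. Truncating $S$ at $\epsilon^{-1/2}$ changes $K$ by at most $\epsilon$, by Markov's inequality. So assume $S\le\epsilon^{-1/2}$. Set

$$\mathcal H=k\log\frac{3ed\rho}{k},\qquad M=\Big\lceil\frac{14}{\epsilon^2}\Big(\mathcal H+\log\frac1q\Big)\Big\rceil,\qquad\delta=\frac{\epsilon}{L^2},\qquad\zeta=\frac{\epsilon^2}{L^9}.$$

Then $\Lambda=O(L)$. Fix a map $h$ satisfying (4).

Let $\mathcal N$ be a $\zeta$-net of $\mathcal X$ with $\log|\mathcal N|=O(kL)$. Let $\mathcal T$ consist of the vectors $h(x)-h(y)$ with $x,y\in\mathcal N$, together with the columns of all $A_I$ with $|I|=k$. Then $\log(|\mathcal T|/q)=O(kL)$. We can therefore choose a power of two $n=O(\epsilon^{-2}kL^{16})$ such that $n\ge\max\{m,M\}$ and Lemma 1 applies. Fix $W$ satisfying its conclusions, and put $F=Wh$. Note that

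$$n/M=O(L^{16}),\qquad|Wz|_n=O(\sqrt L)\,\|z\|\ \text{ for all }z.\tag{8}$$

Only the triples $(S_i,\pi_i,b_i)$ remain random.

*Step 1: the bias.* The mean of $\langle\Phi(x),\Phi(y)\rangle$ is

$$\widetilde K(x,y)=\frac1n\sum_{i=1}^n\mathbb E_S\cos\big(S(F(x)-F(y))_i\big).$$

On $\mathcal N\times\mathcal N$, Lemma 1, (5) and (7) give $|\widetilde K-K|\le3\epsilon+2\delta+\zeta$. Moving one argument by at most $\zeta$ changes $K$ by at most $\zeta$. By (5) and (8), it changes $\widetilde K$ by $O(\sqrt L\zeta)$. Hence $|\widetilde K-K|=O(\epsilon)$ on $\mathcal X\times\mathcal X$.

*Step 2: the affine part.* Cover $\mathcal X$ by at most $\binom dk(3\rho)^k\le e^{\mathcal H}$ *cells* of the form

$$\{x\in\mathcal X\cap\mathbb R^I:\|x-x_0\|\le1\},\qquad|I|=k,\quad x_0\in\mathcal X\cap\mathbb R^I.$$

On a cell, define $F_0(x)=F(x_0)+WA_I(x-x_0)$. Let $\Phi_0$ be (6) with $F_0$ in place of $F$.

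Fix two cells, with centers $x_0$ and $y_0$. By the product formula for cosines, $\langle\Phi_0(x),\Phi_0(y)\rangle$ is a sum of two averages of the form

$$\frac1M\sum_i\cos(a_i+\langle\xi_i,t\rangle),\qquad t=(x-x_0,\,y-y_0)\in\mathbb R^{2k},\quad\|t\|\le\sqrt2.$$

The pairs $(a_i,\xi_i)$ are i.i.d. Since $\mathcal T$ contains the columns of each $A_I$, we have $\mathbb E\|\xi_i\|^2\le18k$. Apply symmetrization, and then contraction to the functions $u\mapsto\cos(a_i+u)-\cos a_i$. The largest deviation of such an average from its mean has expectation $O(\sqrt{k/M})$.

Now apply McDiarmid's inequality and a union bound over the $e^{2\mathcal H}$ pairs of cells. With probability at least $1-q$, all the values $\langle\Phi_0(x),\Phi_0(y)\rangle$ are within $O(\epsilon)$ of their means.

*Step 3: the nonlinear part.* On a cell, put

$$Z(x)=\frac1M\sum_i\min\big\{1,\ S_i\,|(F(x)-F_0(x))_{\pi_i}|\big\}.$$

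Then

$$|\langle\Phi(x),\Phi(y)\rangle-\langle\Phi_0(x),\Phi_0(y)\rangle|\le4Z(x)+4Z(y).\tag{9}$$

By (4) and (8), $\mathbb EZ(x)\le|F(x)-F_0(x)|_n\le C_1\epsilon/L$ for an absolute constant $C_1\ge1$. Chernoff's bound $\mathbb P(Z>u)\le(e\,\mathbb EZ/u)^{uM}$ gives

$$\mathbb P\big(Z(x)>eC_1\epsilon\big)\le L^{-\epsilon M}.$$

Take a $\zeta$-net of size at most $(3/\zeta)^k$ in each cell. We have $\log L\ge1$ and $\log(3/\zeta)\le13\epsilon^{-1}\log L$, so the choice of $M$ gives

$$e^{\mathcal H}(3/\zeta)^kL^{-\epsilon M}\le q.$$

Thus $Z=O(\epsilon)$ on all these nets, with probability at least $1-q$.

Since $M\le n$, some index occurs at least $l$ times among the $\pi_i$ with probability at most $n/l!$. So, with probability at least $1-q$, every index occurs $O(L)$ times. Let $x,x'$ lie in one cell with $\|x-x'\|\le\zeta$. By (4) and (8), their values of $F-F_0$ differ by $O(\sqrt{nL}\,\zeta)$ in Euclidean norm. By Cauchy–Schwarz,

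$$|Z(x)-Z(x')|=O\big(\epsilon^{-1/2}L\sqrt{n/M}\,\zeta\big)=O(\epsilon).$$

Hence $Z=O(\epsilon)$ on every cell. By (9), replacing $\Phi_0$ with $\Phi$ changes both the inner products and their means by $O(\epsilon)$. Together with Steps 1 and 2, this proves the error bound. The costs were counted in Section 4.1. □

**Proof of Corollary 1.** In each case we approximate the kernel within $\epsilon/2$ and apply Theorem 1 with accuracy $\epsilon/2$.

(a) Replace $S$ by $\min\{S,\sigma\}$.

(b) A frequency has the form $\omega=\|\omega\|\theta$, with $\theta$ independent of $\|\omega\|$ and uniform on the sphere. The law of $\sqrt d\,\theta_1$ is within $O(1/d)$ of the standard Gaussian in total variation [10]. So $K$ is uniformly within $O(1/d)$ of the kernel (2) with $S=\|\omega\|/\sqrt d$.

(c) Divide $[-\rho,\rho]$ dyadically into intervals of length between $\epsilon/(8k)$ and $\epsilon/(4k)$, and round each coordinate toward zero to this grid. This changes the kernel by at most $\epsilon/2$. Replace each rounded value $a$ by the orthonormal Haar coefficients of the indicator of the interval between $0$ and $a$. Only $O(L)$ of them are nonzero, none if $a=0$, and they can be listed in time $O(L)$. The resulting vectors are $O(kL)$-sparse, have dimension $O(dk\rho/\epsilon)$, and have norm at most $\sqrt{k\rho}$. Their squared distances equal the $\ell_1$ distances of the rounded signals. Use the Gaussian kernel with $S=\sqrt2$. □

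The plan for Theorem 2 is to copy each coordinate into $D$ hash tables and sum each bucket with random signs. Lemma 2 shows that this is nearly an isometry once a few copies are deleted. However, the deleted copies depend discontinuously on the signal. Lemma 3 replaces deletion by a correction whose Lipschitz constant is polylogarithmic, and hence much smaller than the normalizing factor $\sqrt D$.

Let $B$ be the power of two in $[8k,16k)$, and set

$$D=\lceil C_0\delta^{-2}\Lambda^{12}\rceil,\qquad s=\lceil\log_2(6D)\rceil,\qquad\Gamma=\lceil\log(4ed/q)\rceil.$$

Then $s$, $\Gamma$ and $\log D$ are $O(\Lambda)$. The constant $C_0$ is fixed at the end. Until then, implied constants may grow like a power of $\log C_0$.

For $r\in[D]$, draw a hash function $\eta_r:[d]\to[B]$ and signs $\chi_r:[d]\to\{\pm1\}$. These $2D$ functions are independent, and each has uniform, $2k$-wise independent values.

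A pair $(j,r)$ is an *edge at $j$*, and it lies in the *bucket* $(r,\eta_r(j))$. For an array $w$ indexed by edges, define $\Sigma w\in\mathbb R^{DB}$ by

$$(\Sigma w)_{r,b}=\sum_{j:\,\eta_r(j)=b}\chi_r(j)\,w_{j,r}.$$

The *occupancy* of $w$ is its largest number of nonzero entries in one bucket. By Cauchy–Schwarz,

$$\|\Sigma w\|\le\sqrt{\mathrm{occupancy}(w)}\;\|w\|.\tag{10}$$

For $x\in\mathbb R^d$, let $x^\uparrow$ be the array with $x^\uparrow_{j,r}=x_j$. An edge $(j,r)$ with $j\in I$ is *$I$-crowded* if its bucket contains more than $s$ indices of $I$.

**Lemma 2.** *With probability at least $1-q$, the following hold for every $I$ with $|I|\le2k$.*

*(a) At most $\Gamma|I|$ edges are $I$-crowded.*

*(b) There is a set $E_I\subseteq I\times[D]$ that omits at most $\Gamma$ edges at each $j\in I$ and has at most $s$ edges in each bucket. The map $\widetilde A_It=D^{-1/2}\Sigma(1_{E_I}t^\uparrow)$ on $\mathbb R^I$ satisfies*

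$$\|\widetilde A_I^\top\widetilde A_I-\mathrm{Id}\|=O(\Lambda^3/\sqrt D).$$

**Proof.** (a) Let $Z_r$ count the $I$-crowded edges in table $r$. Then

$$e^{Z_r}\le\prod_{b=1}^B\Big(1+\sum_{J\subseteq I,\ |J|>s}e^{|J|}\,1\{I\cap\eta_r^{-1}(b)=J\}\Big).$$

Expand the product. A product of indicators vanishes unless its sets $J$ are disjoint, and in that case its expectation is at most $\prod_JB^{-|J|}$. Since $e|I|\le B$,

$$\mathbb Ee^{Z_r}\le\Big(1+\sum_{l>s}\frac{(e|I|/B)^l}{l!}\Big)^B\le\exp(e|I|2^{1-s})\le e^{|I|/D}.$$

The tables are independent, so (a) fails for $I$ with probability at most $e^{(1-\Gamma)|I|}$. Summing over nonempty $I$ gives at most $\sum_{l\ge1}(q/4)^l\le q/2$.

(b) Fix hash functions satisfying (a), and start with $I'=I$. By (a), some $j\in I'$ has at most $\Gamma$ edges that are $I'$-crowded. Put its other edges into $E_I$, remove $j$ from $I'$, and repeat. When a bucket first receives an edge, it contains at most $s$ indices of the current $I'$. It therefore receives at most $s$ edges in total. This construction does not use the signs.

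The diagonal entries of $D\widetilde A_I^\top\widetilde A_I$ lie in $[D-\Gamma,D]$. Let $\Theta$ be its off-diagonal part. Take disjoint nonempty $U,V\subseteq I$ with $|U|\le|V|$, and let $n_b$ count the edges of $E_I$ at $U$ in bucket $b$. Given the signs at $U$, the quantity $1_U^\top\Theta1_V$ is a weighted sum of independent signs, with variance at most

$$s\sum_bn_b^2\le s^2D|U|.$$

This quantity is determined by the signs, by $U$ and $V$, and by the edges omitted at $U\cup V$. For $|V|=l$, the sets and omitted edges can be chosen in at most $((d+1)(D+1)^\Gamma)^{2l}=e^{O(\Lambda^2l)}$ ways. By Hoeffding's inequality and a union bound, with probability at least $1-q/2$,

$$|1_U^\top\Theta1_V|=O(\Lambda^2)\sqrt{D|U||V|}\quad\text{for all such }I,U,V.\tag{11}$$

Let $y\in\mathbb R^I$ be nonnegative, with sorted entries $y_1^*\ge y_2^*\ge\cdots$ extended by zero. Then $y=\sum_l(y_l^*-y_{l+1}^*)1_{U_l}$, where $U_l$ indexes its $l$ largest entries. Moreover,

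$$\sum_l(y_l^*-y_{l+1}^*)\sqrt l\le\sum_l\frac{y_l^*}{\sqrt l}\le\|y\|\sqrt{1+\log2k}.$$

After splitting into positive and negative parts, (11) gives $|y^\top\Theta y'|=O(\Lambda^3\sqrt D)\|y\|\|y'\|$ for all $y,y'$ with disjoint supports. Finally, $t^\top\Theta t=4\,\mathbb E\,t_J^\top\Theta t_{I\setminus J}$ for a uniformly random $J\subseteq I$. Hence $\|\Theta\|=O(\Lambda^3\sqrt D)$. □

Call $(z,p)\in[-1,1]^d\times[0,1]^d$ *admissible* if $p$ is $k$-sparse and $p_j=1$ whenever $z_j\ne0$. The vector $z$ holds the values to be hashed, and $p$ is a soft indicator of its support. We write $\Delta$ for the difference between the values of a quantity at two inputs.

**Lemma 3.** *(Lipschitz thinning) Assume the conclusion of Lemma 2(a). To each admissible pair one can assign an array $w(z,p)$ of occupancy $O(\Lambda^4)$, such that any two admissible pairs satisfy*

$$\|\Delta(z^\uparrow-w(z,p))\|=O(\Lambda^{5/2})\,(\|\Delta z\|+\|\Delta p\|).$$

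**Proof.** Let $P_r$ be the Euclidean projection onto the convex set

$$\mathcal C_r=\Big\{u\in\mathbb R^d:\sum_{j:\,\eta_r(j)=b}u_j^2\le s\ \text{ for all }b\Big\},$$

and let $Q_r(u)=u-P_r(u)$. The projection multiplies each bucket by a factor in $[0,1]$. As for any closed convex set, the function $\|Q_r(u)\|^2$ is convex with gradient $2Q_r(u)$, and

$$\langle\Delta u,\Delta Q_r(u)\rangle\ge\|\Delta Q_r(u)\|^2.\tag{12}$$

*Splitting into layers.* Put $\gamma=1/(4\Gamma)$, $T=\lceil\log_2(2\sqrt k)\rceil$ and $p^1=p$. For $l=1,\dots,T$, define

$$u^l=\arg\min_u\Big(\|u-p^l\|^2+\gamma\sum_r\|Q_r(u)\|^2\Big),\qquad p^{l+1}=p^l-u^l.\tag{13}$$

The optimality condition is

$$p^{l+1}=\gamma\sum_rQ_r(u^l).\tag{14}$$

Each $Q_r(u)_j$ is a nonnegative multiple of $u_j$, so (14) gives $0\le u^l\le p^l$ by induction. Expand $\|\Delta p^l\|^2=\|\Delta u^l+\Delta p^{l+1}\|^2$, and bound the cross term using (14) and (12). This yields

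$$\|\Delta u^l\|^2+\|\Delta p^{l+1}\|^2+2\gamma\sum_r\|\Delta Q_r(u^l)\|^2\le\|\Delta p^l\|^2.\tag{15}$$

Summing over $l$,

$$\sum_l\|\Delta u^l\|^2+2\gamma\sum_{l,r}\|\Delta Q_r(u^l)\|^2\le\|\Delta p\|^2.\tag{16}$$

*Each layer halves the remainder.* Keeping only the $s$ largest entries of $p^l$ in each bucket of table $r$ gives a point of $\mathcal C_r$. So $\|Q_r(p^l)\|^2$ is at most the sum of the squares of the discarded entries. Let $I_\lambda=\{j:(p_j^l)^2>\lambda\}$. If $j\in I_\lambda$ is discarded in table $r$, then $(j,r)$ is $I_\lambda$-crowded. By Lemma 2(a),

$$\sum_r\|Q_r(p^l)\|^2\le\int_0^1\Gamma|I_\lambda|\,d\lambda=\Gamma\|p^l\|^2.$$

Comparing $u^l$ with the candidate $u=p^l$ in (13) gives $\|p^{l+1}\|^2\le\|p^l\|^2/4$. Hence $\|p^{T+1}\|\le1/2$.

*The array.* Put $\tau=1/(4T)$, $a_j^l=(u_j^l-\tau)_+$ and $a_j=\sum_la_j^l$. Define

$$v_j^l=\frac{z_j\,a_j^l}{\max\{a_j,1/4\}},\qquad\mu_{j,r}^l=\min\Big\{1,\frac{2Q_r(u^l)_j}{\tau}\Big\},\qquad w_{j,r}=\sum_{l=1}^Tv_j^l\,(1-\mu_{j,r}^l).\tag{17}$$

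If the $l$-th term of $w_{j,r}$ is nonzero, then $u_j^l>\tau$ and $Q_r(u^l)_j<\tau/2$, so $P_r(u^l)_j>\tau/2$. Since $P_r(u^l)\in\mathcal C_r$, this happens for at most $4s/\tau^2$ indices in a bucket. The occupancy is therefore at most $64sT^3=O(\Lambda^4)$.

*The Lipschitz bound.* If $z_j\ne0$, then $\sum_lu_j^l=1-p_j^{T+1}\ge1/2$, and so $a_j\ge1/4$. Consequently $\sum_lv^l=z$, and

$$(z^\uparrow-w)_{j,r}=\sum_lv_j^l\,\mu_{j,r}^l.$$

By (14), every $j$ satisfies

$$\sum_r(\mu_{j,r}^l)^2\le\sum_r\mu_{j,r}^l\le\frac{2}{\tau\gamma}=32T\Gamma.$$

By (16),

$$\|\Delta\mu^l\|\le8T\sqrt{2\Gamma}\,\|\Delta p\|,$$

$$\|\Delta v^l\|\le\|\Delta z\|+4\|\Delta a^l\|+4\|\Delta a\|\le\|\Delta z\|+8\sqrt T\,\|\Delta p\|.$$

Since $|v_j^l|\le1$,

$$\|\Delta(v^l\mu^l)\|\le\sqrt{32T\Gamma}\,\|\Delta v^l\|+\|\Delta\mu^l\|=O(T\sqrt\Gamma)\,(\|\Delta z\|+\|\Delta p\|).$$

Summing over the $T=O(\Lambda)$ layers proves the lemma. □

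**Proof of Theorem 2.** Assume the conclusions of Lemma 2.

*Construction.* Put $\lambda_c=2^c\zeta/(8\sqrt k)$ and $N=\lceil\log_2(R/\lambda_0)\rceil=O(\Lambda)$. For $x\in\mathcal X(k,R)$ and $0\le c<N$, define

$$p_j^{(c)}=\min\Big\{1,\frac{|x_j|}{\lambda_c}\Big\},\qquad z_j^{(c)}=\mathrm{sign}(x_j)\min\Big\{1,\Big(\frac{|x_j|}{\lambda_c}-1\Big)_+\Big\}.$$

Each pair $(z^{(c)},p^{(c)})$ is admissible, and both of its components are $1/\lambda_c$-Lipschitz in $x$. The vector $\bar x=\sum_c\lambda_cz^{(c)}$ has entries $\mathrm{sign}(x_j)(|x_j|-\lambda_0)_+$. Thus $x\mapsto\bar x$ is $1$-Lipschitz, and $\|x-\bar x\|\le\zeta/8$. Set

$$w(x)=\sum_c\lambda_c\,w(z^{(c)},p^{(c)}),\qquad h_*(x)=D^{-1/2}\,\Sigma w(x).$$

By Lemma 3, $w(x)$ has occupancy $O(\Lambda^5)$, and $x\mapsto\bar x^\uparrow-w(x)$ is $O(\Lambda^{7/2})$-Lipschitz.

*Accuracy.* Let $x,y\in\mathcal X(k,R)\cap\mathbb R^I$ with $|I|\le2k$, and put $t=\bar x-\bar y$. The array

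$$w(x)-w(y)-1_{E_I}t^\uparrow$$

has occupancy $O(\Lambda^5)$. Its norm is at most $O(\Lambda^{7/2})\|x-y\|+\sqrt\Gamma\,\|t\|$. By (10),

$$\|h_*(x)-h_*(y)-\widetilde A_It\|=O(\Lambda^6/\sqrt D)\,\|x-y\|.$$

Let $A_I$ be the isometry in the polar decomposition of $\widetilde A_I$. Lemma 2(b) gives $\|A_I-\widetilde A_I\|=O(\Lambda^3/\sqrt D)$. Also, $\|t-(x-y)\|\le\zeta/4$. For a large enough absolute constant $C_0$, we conclude that

$$\|h_*(x)-h_*(y)-A_I(x-y)\|\le\delta\|x-y\|+\zeta/4.$$

The output dimension is $m=DB=O(\delta^{-2}k\Lambda^{12})$. To obtain (4), it remains to compute a vector $h(x)$ within $\zeta/4$ of $h_*(x)$.

*Cost.* Realize each $\eta_r$ and $\chi_r$ by taking bits of a random polynomial of degree less than $2k$, over a binary field with $2^{O(\Lambda)}\ge\max\{d,B\}$ elements. These polynomials have $O(kD)$ coefficients in total. Fast multipoint evaluation [13, Chapter 10] gives all their values on $I=\mathrm{supp}(x)$ in time $kD\Lambda^{O(1)}$.

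Next, list the $I$-crowded edges, in time $O(kD)$. If there are more than $\Gamma k$, output $0$. This cannot happen on the event of Lemma 2.

For $u\in[0,1]^I$, the entry $Q_r(u)_j$ vanishes unless $(j,r)$ is $I$-crowded. Hence one step of the iteration

$$u\ \longleftarrow\ \frac{p^l+\gamma\sum_rP_r(u)}{1+\gamma D}=\frac{p^l+\gamma Du-\gamma\sum_rQ_r(u)}{1+\gamma D}$$

costs only $O(\Gamma k)$. The iteration preserves the box $0\le u\le p^l$ and is a contraction with factor $\gamma D/(1+\gamma D)$. By (14), its fixed point is $u^l$. Starting from zero, it reaches accuracy $\xi$ in $O(D\log(k/\xi))$ steps.

By (15), the maps $p^l\mapsto u^l$ and $p^l\mapsto p^{l+1}$ are $1$-Lipschitz. So, when the layers are computed in order, each is obtained within $T\xi$. The formulas (17) and the map $\Sigma$ express $h_*(x)$ as a Lipschitz function of the layers, with a constant polynomial in $k$, $D$, $R$ and $\Lambda$. A value of $\xi$ with $\log(1/\xi)=O(\Lambda)$ therefore gives accuracy $\zeta/4$.

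There are $NT=O(\Lambda^2)$ layers, so the iterations cost $O(kD\Lambda^4)$. Assembling the output costs $O(kD\Lambda^2)$. The total is $\delta^{-2}k\Lambda^{O(1)}$. □
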